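# Error amplification in randomized Kronecker tensor decomposition: sharp rate and pass lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized Kronecker tensor decomposition (KTD) of Ahmadi-Asl et al. uses randomized SVDs in the TTr1SVD tree. This paper studies the work needed to match the error of the deterministic decomposition with the same ranks. The governing quantity is $\Lambda$, the product over the levels of the inverse relative singular value gaps, including gaps between retained values. A perturbation of an order-$N$ tensor is amplified by at most $O(N^2\Lambda)$, and an explicit example attains $\Lambda$. If $\tau$ is the singular value ratio at the root, about $\log\Lambda/(2\log(1/\tau))$ power iterations suffice when only the root is randomized. For small $\tau$ this many are necessary in the worst case, which contradicts the error bound stated for the algorithm.

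We then consider all algorithms that multiply the first unfolding by thin blocks of vectors. For fixed $N\ge4$ and inverse-polynomial gaps, measured on a pruned tree, a polynomial-time algorithm needs at least about half as many passes as power iteration to come within a polynomial factor of the deterministic error. This assumes that MAX-CUT has no randomized polynomial-time algorithm in the same real-arithmetic model. With unlimited computing time, two passes suffice.

## 1. Introduction

Tensors store data with several indices, such as color images and videos, and tensor decompositions compress these data into small factors. The KTD uses a sum of Kronecker products. Batselier and Wong [2] compute it by rearranging the tensor and applying the TTr1SVD [3, 4], a tree of SVDs in which each right singular vector is reshaped and decomposed again.

Randomization is a standard way to accelerate such computations. Halko, Martinsson and Tropp [5] analyzed the randomized SVD. Minster et al. [6] proved error bounds for the Tucker format, and Bucci and Verzella [7] did so for tree tensor networks. These bounds need no spectral gaps, because only subspaces have to be approximated. Ahmadi-Asl et al. [1] randomized the KTD and stated a bound containing a product of inverse gaps. They concluded that one or two power iterations give nearly the deterministic accuracy.

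Unlike those formats, the TTr1SVD depends on individual singular vectors. This raises two questions: does a product of gaps really occur, and can a better algorithm avoid it?

The closest earlier work is [1] and the perturbation analysis of singular values in [3]. Lower bounds on products or rounds are known for eigenvectors [8], matrix recovery and low-rank approximation [9, 10], and linear systems [11]. Those bounds are information-theoretic, whereas two passes already contain enough information to match the KTD error up to a constant. The NP-hardness of optimal tensor approximation [12] does not settle the matter either, since our benchmark is itself computed in polynomial time.

Our contributions are the following.

- **A perturbation bound for the whole tree** (Theorem 1). It is sharp up to $O(N^2)$, so no constant is lost per level. It gives an error bound for the KTD with a randomized root.
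- **An exactly solvable example** (Theorem 2). The required number of power iterations can grow linearly with $N$ even when all gaps are constant. The example contradicts Theorem 4 of [1].
- **An unconditional pass lower bound** (Theorem 3) for deciding, from products with the first unfolding, whether the deterministic error is small.
- **A conditional pass lower bound for matching that error** with the same ranks (Theorem 4). For fixed order and inverse-polynomial gaps on a pruned tree, no polynomial-time algorithm in this model saves more than about half of the passes, unless MAX-CUT is easy.

Section 2 gives the preliminaries and Section 3 describes the KTD. Section 4 treats randomized matrix algorithms. The main results are in Section 5, followed by a worked example in Section 6 and conclusions in Section 7.

## 2. Preliminaries

All tensors are real. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm of a matrix, $\circ$ for the outer product, and $e_i$ for coordinate vectors. A tensor is identified with its first unfolding. Singular values are listed in decreasing order and extended by zeros.

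If $\tilde M=M+\Delta$, then $|\tilde\sigma_i-\sigma_i|\le\|\Delta\|_2$ (Weyl) and $\sum_i(\tilde\sigma_i-\sigma_i)^2\le\|\Delta\|^2$ (Mirsky [13]). Suppose that $M$ is square, its singular values are at least $\delta$ apart from each other and from zero, and $\|\Delta\|_2\le\delta/4$. Then each singular vector moves by $O(\|\Delta\|_2/\delta)$, up to sign (Wedin [14]).

We also use a standard consequence of the invariance of Haar measure. Suppose that independent Haar orthogonal matrices $Q_j$ and their transposes are applied to adaptively chosen vectors. The answers determine each $Q_j$ on a subspace $\mathcal S_j$, whose dimension is at most the number of queries to it. Given the answers, the matrices remain independent, and $Q_j$ is a Haar isometry from $\mathcal S_j^\perp$ to $(Q_j\mathcal S_j)^\perp$. This follows by induction on the queries, since either kind of query reveals one pair $(x,Q_jx)$. The one-sided version is Theorem 3.1 of [11].

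## 3. Kronecker tensor decomposition

A rearrangement of entries turns a Kronecker product of $N$ tensors into an outer product of $N$ vectors [2]. It preserves norms, so we work with the rearranged tensor $X\in\mathbb R^{I_1\times\cdots\times I_N}$, where $N\ge3$. Fix a multirank $(R_1,\dots,R_{N-1})$ with $R_n\le I_n$.

The root of the TTr1SVD tree is $X$. A node $M$ at level $n<N$ is a tensor on modes $n,\dots,N$. If $M=\sum_i\sigma_iu_iv_i^T$ is its SVD, its children are the tensors $y_i=\sigma_iv_i=M^Tu_i$, and the first $R_n$ are kept. Nodes at level $N$ are vectors and have no error. By orthogonality,

$$\operatorname{err}(M)^2=\sum_{i>R_n}\sigma_i^2+\sum_{i\le R_n}\operatorname{err}(y_i)^2. \tag{1}$$

The output has the following format.

**Definition 1 (Tree tensor).** At level $N$, every vector is a tree tensor. At level $n<N$, a tree tensor is a sum $\sum_{i\le R_n}u_i\circ Y_i$, with orthonormal $u_i$ and tree tensors $Y_i$ of level $n+1$.

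We allow further pruning, so that gaps in negligible branches need not be counted.

**Definition 2 (Reference tree).** In a reference tree, each node at level $n$ keeps its first $r$ children, where $1\le r\le R_n$ may depend on the node. At levels $n\le N-2$ we require $\sigma_1>\dots>\sigma_{r+1}$ and define the gap factor

$$\kappa(M)=\max_{i\le r}\frac{\sigma_i^2+\sigma_{i+1}^2}{\sigma_i^2-\sigma_{i+1}^2}.$$

Let $\kappa_n$ be the largest factor at level $n$, and put $\Lambda=\kappa_1\cdots\kappa_{N-2}$. The *root ratio* is $\sigma_{r+1}/\sigma_r$ at the root. The error $\mathcal E(M)$ is defined by (1) with $r$ in place of $R_n$, and $\mathcal E=\mathcal E(X)$.

Always $\operatorname{err}(X)\le\mathcal E$, with equality if no further nonzero child is pruned.

## 4. Randomized algorithms for low-rank matrix approximation

The randomized SVD draws a Gaussian matrix $\Omega$ with $R+P$ columns, where $P\ge2$. It computes an orthonormal basis $Q$ for the range of $(MM^T)^qM\Omega$ and returns the truncated SVD of $QQ^TM$. The next estimate follows the argument of [5].

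**Lemma 1.** Let $M=M_1+M_2$, where $M_1$ consists of the first $r\le R$ singular triplets and $\sigma_r>0$. Put $\tau=\sigma_{r+1}/\sigma_r$. Then

$$\mathbb E\|(I-QQ^T)M_1\|^2\le\frac{R}{P-1}\,\tau^{4q}\|M_2\|^2.$$

*Proof.* Write $M_i=U_i\Sigma_iV_i^T$ and $\Omega_i=V_i^T\Omega$. The columns of

$$(MM^T)^qM\Omega\,\Omega_1^\dagger\Sigma_1^{-2q}=U_1\Sigma_1+U_2\Sigma_2^{2q+1}\Omega_2\Omega_1^\dagger\Sigma_1^{-2q}$$

lie in the range of $Q$. Hence $\|(I-QQ^T)M_1\|\le\tau^{2q}\|\Sigma_2\Omega_2\Omega_1^\dagger\|$. By [5, Propositions 10.1 and 10.2], the last norm has second moment $r\|\Sigma_2\|^2/(R+P-r-1)$. ∎

A *pass of width $b$* applies $M$ and $M^T$ to at most $b$ vectors each. The vectors may depend arbitrarily on earlier passes. The randomized SVD makes $2q+2$ passes of width $R+P$. The model also covers block Krylov methods and non-Gaussian sketches of width at most $b$.

Our pass lower bounds use a continuous analogue of pointer chasing [15].

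**Lemma 2.** There is an absolute constant $c_0>0$ with the following property. Let $p,b,K,d$ be positive integers with

$$Kp^2(b+K)\le c_0d. \tag{2}$$

Let $Q_1,\dots,Q_L$ be independent $d\times d$ Haar matrices, where $L=2p+1$. Let $E$ be the first $K$ columns of the identity, and put $F=E^TQ_L\cdots Q_1e_1$. An algorithm runs for $p$ rounds, applying every $Q_j$ and $Q_j^T$ to at most $b$ vectors per round.

Then, for every nonempty open set $\mathcal U\subset\{f:\|f\|<1/d\}$, conditioning on $F\in\mathcal U$ changes the law of the transcript by at most $1/10$ in total variation.

*Proof.* Fix the random seed of the algorithm. Define

$$x_0=e_1,\quad x_j=Q_jx_{j-1},\qquad W_0=E,\quad W_j=Q_{L+1-j}^TW_{j-1}.$$

Then $F=W_p^TQ_{p+1}x_p$. In round $j$ we also reveal $x_j$ and $W_j$, through additional queries. Each matrix receives at most $k=p(2b+K)$ queries in total. Put $\eta=Kpk/d\le2c_0$.

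**Step 1: The two ends stay in unexplored directions.** Let $\alpha_j$ be the norm of the projection of $x_j$ onto $\mathcal S_{j+1}$ after round $j$, so $\alpha_0=0$. Condition on the first $j-1$ rounds and on $Q_{j+1}$. This determines $\mathcal S_{j+1}$ after round $j$.

Under this conditioning, $x_j$ is a known vector of norm $\alpha_{j-1}$, plus $\sqrt{1-\alpha_{j-1}^2}$ times a uniform unit vector in a subspace of dimension at least $d-k$. The cross term has mean zero, so

$$\mathbb E\alpha_j^2\le\mathbb E\alpha_{j-1}^2+\frac{k}{d-k}.$$

The same argument applies to each column of $W_j$. Let $\beta$ be the norm of the projection of $W_p$ onto $Q_{p+1}\mathcal S_{p+1}$ after round $p$. We obtain $\mathbb E(K\alpha_p^2+\beta^2)=O(\eta)$.

**Step 2: The conditional law of $F$.** Let $\Pi$ project onto $(Q_{p+1}\mathcal S_{p+1})^\perp$, which has dimension $d'\in[d-k,d]$. Given the transcript, $F$ is distributed as $\mu+B\omega$. Here $\mu$ is known, $\omega$ consists of $K$ coordinates of a uniform unit vector in $\mathbb R^{d'}$, and

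$$B=\big((1-\alpha_p^2)W_p^T\Pi W_p\big)^{1/2}.$$

Thus $B\preceq I$ and $\operatorname{tr}(I-B^2)\le K\alpha_p^2+\beta^2$. Since

$$K/d=\mathbb E\|F\|^2\ge\mathbb E\|\mu\|^2+\mathbb E\operatorname{tr}(B^2)/d,$$

we have $d\,\mathbb E\|\mu\|^2=O(\eta)$. By Markov's inequality, with probability $1-O(\sqrt\eta)$ both $d\|\mu\|^2\le\sqrt\eta$ and $B^2\succeq I/2$ hold.

**Step 3: Comparison of densities.** The density of $F$ is

$$\rho_d(f)=\rho_d(0)(1-\|f\|^2)^{(d-K-2)/2},\qquad \rho_d(0)=\frac{\Gamma(d/2)}{\pi^{K/2}\Gamma((d-K)/2)}.$$

The derivative of $\log\rho_d(0)$ in $d$ is $O(K/d)$, so $\rho_{d'}(0)/\rho_d(0)=1-O(\eta)$. On the event of Step 2, every $f\in\mathcal U$ satisfies $\|B^{-1}(f-\mu)\|^2=O(\sqrt\eta/d)$. The conditional density at $f$ is therefore

$$(\det B)^{-1}\rho_{d'}\big(B^{-1}(f-\mu)\big)\ge(1-O(\sqrt\eta))\rho_d(f).$$

By Bayes' rule, the likelihood ratio of the conditioned transcript is at least $1-O(\sqrt\eta)$ on this event. The total variation distance is thus $O(\sqrt\eta)$, which is at most $1/10$ for small $c_0$. ∎

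## 5. Limits of fast randomized Kronecker tensor decomposition

### 5.1. Theoretical analysis of error propagation

Let $X_{\rm rand}$ be the output when the root SVD is randomized and the other SVDs are exact. For a tensor of size $I\times\cdots\times I$ with uniform rank $R$, each exact level costs $O(RI^N)$, so this version retains the speed-up of [1].

The first lemma uses the Sylvester equation argument behind Wedin's theorem. Keeping both the rows and the columns of that equation gives a leading constant that tends to one as $\theta\to0$.

**Lemma 3.** Let $M$ keep $r$ children and have gap factor at most $\kappa$. Let $\tilde M=M+\Delta$ and $0<\theta\le1/4$. Let $G$ be the set of $j\le r$ such that $|\tilde\sigma_l-\sigma_l|\le\theta\sigma_j/\kappa$ whenever $|l-j|\le1$. With $c_{ij}=\langle\tilde v_i,v_j\rangle$,

$$\sum_{j\le r,\ j\notin G}\sigma_j^2\le\frac{3\kappa^2\|\Delta\|^2}{\theta^2},\qquad \sum_{j\in G}\tilde\sigma_j^2(1-c_{jj}^2)\le\frac{\kappa^2\|\Delta\|^2}{(1-3\theta)^2}.$$

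*Proof.* The first bound follows from Mirsky's inequality. For the second, pad the matrices with zeros to make them square. The identity $\tilde M^T\tilde M-M^TM=\tilde M^T\Delta+\Delta^TM$ gives

$$(\tilde\sigma_i^2-\sigma_j^2)c_{ij}=\tilde\sigma_i\,\tilde u_i^T\Delta v_j+\sigma_j\,u_j^T\Delta\tilde v_i.$$

Put $g(x,y)=(x^2-y^2)/(x^2+y^2)$ and $g(0,0)=0$. Applying Cauchy–Schwarz and summing yields

$$\sum_{i,j}g(\tilde\sigma_i,\sigma_j)^2(\tilde\sigma_i^2+\sigma_j^2)c_{ij}^2\le2\|\Delta\|^2. \tag{3}$$

We have $|\partial_xg|\le1/x$ and $|\partial_yg|\le2/x$. So for $j\in G$ and $l=j\pm1$, both $g(\tilde\sigma_j,\sigma_l)$ and $g(\sigma_j,\tilde\sigma_l)$ are within $2\theta/\kappa$ of $g(\sigma_j,\sigma_l)$. They therefore have its sign and have modulus at least $(1-2\theta)/\kappa$. By monotonicity, this lower bound holds for all $l\ne j$.

The matrix $(c_{ij})$ is orthogonal, so (3) implies

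$$\frac{(1-2\theta)^2}{\kappa^2}\sum_{j\in G}(\tilde\sigma_j^2+\sigma_j^2)(1-c_{jj}^2)\le2\|\Delta\|^2.$$

Finally, $\tilde\sigma_j^2+\sigma_j^2\ge2\tilde\sigma_j^2/(1+\theta)^2$ on $G$, and $(1-2\theta)/(1+\theta)\ge1-3\theta$. ∎

**Theorem 1.** Fix a reference tree of $X$ with root ratio at most $\tau$, and let $0<\varepsilon\le1$.

(a) For every $\tilde X$ and every choice of SVDs in its tree,

$$\operatorname{err}(\tilde X)\le(1+\varepsilon)\mathcal E+\frac{24N^2}{\varepsilon}\,\Lambda\,\|\tilde X-X\|.$$

(b) The KTD with a randomized root satisfies

$$\big(\mathbb E\|X-X_{\rm rand}\|^2\big)^{1/2}\le\Big(1+\varepsilon+\frac{49N^2}{\varepsilon}\sqrt{\frac{R_1}{P-1}}\;\Lambda\,\tau^{2q}\Big)\mathcal E.$$

*Proof.* **Step 1: Induction over the levels.** Put $\theta=\varepsilon/(6N)$, $C_{N-1}=1$ and

$$C_n=\kappa_n\Big(\frac{C_{n+1}}{1-3\theta}+\frac2\theta\Big).$$

We claim that, for every reference node $M$ at level $n$, every real $t$ and every $\tilde M$,

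$$\operatorname{err}(\tilde M)\le(1+\theta)^{N-1-n}|t|\,\mathcal E(M)+C_n\|\tilde M-tM\|.$$

The case $t=0$ is trivial, so by scaling we may take $t=1$. For $n=N-1$ the claim follows from Mirsky's inequality.

For $n<N-1$, formula (1) expresses $\operatorname{err}(\tilde M)$ as the norm of a vector with one entry for each $j$. For $j\notin G$, bound the entry by $\sigma_j+|\tilde\sigma_j-\sigma_j|$. For $j\in G$, apply the claim to $\tilde y_j$ and $y_j$ with $t=\tilde\sigma_jc_{jj}/\sigma_j$. Then $|t|\le1+\theta$ and $\|\tilde y_j-ty_j\|^2=\tilde\sigma_j^2(1-c_{jj}^2)$. The triangle inequality, Lemma 3 and Mirsky's inequality give

$$\operatorname{err}(\tilde M)\le(1+\theta)^{N-1-n}\mathcal E(M)+\Big(\frac{\kappa_nC_{n+1}}{1-3\theta}+\frac{\sqrt3\kappa_n}{\theta}+1\Big)\|\tilde M-M\|.$$

The bracket is at most $C_n$, which proves the claim. Part (a) follows from $(1+\theta)^N\le1+\varepsilon$ and $C_1\le\Lambda(1-3\theta)^{-N}2N/\theta\le24N^2\Lambda/\varepsilon$.

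**Step 2: The randomized root.** The tensor $X_{\rm rand}$ is the deterministic output for $\tilde X=QQ^TX$. Hence

$$\|X-X_{\rm rand}\|^2=\|X-\tilde X\|^2+\operatorname{err}(\tilde X)^2.$$

Split $X=M_1+M_2$ at the reference rank $r$. Put $\xi=\|(I-QQ^T)M_1\|$ and

$$X'=M_1+(I-U_1U_1^T)QQ^TM_2.$$

The tensor $X'$ has the same first $r$ singular triplets as $X$, and its remaining singular values are no larger. It thus has a reference tree with $\Lambda'\le\Lambda$ and $\mathcal E'^2+\|(I-QQ^T)M_2\|^2\le\mathcal E^2$. Moreover,

$$X'-\tilde X=(I-QQ^T)M_1+U_1U_1^T(I-QQ^T)M_2.$$

The second term has norm at most $\sigma_{r+1}\|(I-QQ^T)U_1\|\le\xi$, so $\|X'-\tilde X\|\le2\xi$. Apply (a) with $X'$ in place of $X$, and use $\|X-\tilde X\|\le\xi+\|(I-QQ^T)M_2\|$. This gives

$$\|X-X_{\rm rand}\|\le(1+\varepsilon)\mathcal E+49N^2\Lambda\xi/\varepsilon.$$

Lemma 1 completes the proof. ∎

### 5.2. Comparison with the deterministic KTD error

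In this subsection and in Theorem 3, $N\ge4$ and the multirank is $(1,2,\dots,2,1)$. Prescribe $\kappa_2,\dots,\kappa_{N-2}>1$ and let $\Lambda_0$ be their product. Put $c_n^\pm=\sqrt{(1\pm1/\kappa_n)/2}$. Define orthonormal pairs by $A_{N-1}=e_1\circ e_1$, $B_{N-1}=e_2\circ e_2$ and

$$A_n=c_n^+e_1\circ A_{n+1}+c_n^-e_2\circ B_{n+1},\qquad B_n=c_n^+e_1\circ B_{n+1}+c_n^-e_2\circ A_{n+1}.$$

Let $Z=e_1\circ\cdots\circ e_1\circ e_3$ on modes $3,\dots,N$, and set

$$\Psi(h)=\frac12\Big(1-\frac{|1-h^2|}{\sqrt{(1-h^2)^2+4\Lambda_0^2h^2}}\Big).$$

**Lemma 4.** We have $\operatorname{err}(A_2+hB_2)^2=(1+h^2)\Psi(h)$. The gap factor at level $n$ is at most $\kappa_n$, with equality for $h=0$.

Suppose also that $\kappa_2\ge2$, $|h|\le1/6$, $z\perp e_1,e_2$ and $\|z\|\le1/6$. Then adding $z\circ Z$ increases the squared error by $\|z\|^2$ and preserves these gap bounds.

*Proof.* Let $M=\cos\phi\,A_n+\sin\phi\,B_n$. In the basis $A_{n+1},B_{n+1}$,

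$$M^TM=\frac12I+\frac12\begin{pmatrix}\kappa_n^{-1}\cos2\phi&\sin2\phi\\ \sin2\phi&-\kappa_n^{-1}\cos2\phi\end{pmatrix}.$$

The eigenvalues sum to one and differ by at least $1/\kappa_n$, with equality if $\sin2\phi=0$. Both children are multiples of tensors of the same form, with angles satisfying $\tan2\phi'=\kappa_n\tan2\phi$, where the value $\infty$ is allowed.

Nothing is discarded before level $N-1$. There every node has $\tan2\phi=2\Lambda_0h/(1-h^2)$ and loses the fraction $\min(\cos^2\phi,\sin^2\phi)=\Psi(h)$ of its squared norm.

The term $z\circ Z$ forms a separate rank-one block at level 2. The other two singular values are at least $c_2^--|h|\ge1/3$. So this block is discarded, and the new gap has factor at most $5/3$. ∎

As $h\to0$, the lemma gives $\operatorname{err}(e_1\circ(A_2+hB_2))\sim\Lambda_0|h|$. The unperturbed tensor has $\mathcal E=0$ and $\Lambda=\Lambda_0$. Thus the amplification factor in Theorem 1(a), with $\varepsilon=1$, is sharp up to $24N^2$. We also note that

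$$\Psi(h)\ge1/4\qquad\text{if }1/\Lambda_0\le|h|\le1. \tag{4}$$

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\kappa_2\ge2$, $P\ge2$, $0<\tau\le1/10$ and

$$X=e_1\circ A_2+\tau e_2\circ B_2+\tau\sum_{j=3}^{P+2}e_j\circ e_j\circ Z.$$

The deterministic KTD has root ratio $\tau$ and squared error $(P+1)\tau^2$. If $\Lambda_0\tau^{2q+2}\ge CP$, the randomized KTD has squared error at least $1/5$ with probability at least $9/10$. This holds whether only the root or every SVD is randomized.

*Proof.* The rows of $X$ are orthogonal, with norms $1,\tau,\dots,\tau$. Its leading child is $A_2$, so Lemma 4 gives the deterministic error.

**Step 1: The computed child.** The sketch has $P+1$ columns. By rotational invariance, its range is the hyperplane normal to $(\tau^{2q+1}g_1,g_2,\dots,g_{P+2})$, where $g$ is standard Gaussian. Since $XX^T=\tau^2I+(1-\tau^2)e_1e_1^T$, the computed left vector $u$ is the normalized projection of $e_1$ onto this hyperplane. With $w=\sum_{j\ge2}g_j^2$, we get $X^Tu=u_1(A_2+hB_2+z\circ Z)$, where

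$$h=-\frac{\tau^{2q+2}g_1g_2}{w},\qquad h^2+\|z\|^2=\frac{\tau^{4q+4}g_1^2}{w},\qquad u_1^2=\frac{w}{w+\tau^{4q+2}g_1^2}. \tag{5}$$

All later matrices have rank at most three, so their randomized SVDs are exact almost surely.

**Step 2: A likely event.** By Markov's inequality and $\mathbb E(g_1^2/w)=1/(P-1)$, the conditions

$$|g_1|,|g_2|\ge1/50,\qquad w\le50(P+1),\qquad g_1^2\le25w$$

fail with total probability at most $0.032+0.02+0.04<0.1$. When they hold, $|h|,\|z\|\le1/20$ and $u_1^2\ge4/5$. Taking $C=2\cdot10^5$, we also have $\Lambda_0|h|\ge1$. Lemma 4 and (4) now give squared error at least $1/5$. ∎

For $R_1=1$, the thresholds in Theorems 1 and 2 agree:

$$q=\frac{\log\Lambda+O(\log(NP))}{2\log(1/\tau)}+O(1).$$

With all $\kappa_n=2$ and fixed $\tau$ and $P$, this grows linearly with $N$.

**Remark 1.** Theorem 4 of [1] multiplies the tail energy of each level by inverse truncation gaps of the *preceding* levels. In the deterministic tree above, only the root has a tail, and all truncation gaps are of order one. That theorem would therefore bound the expected squared error by $2(P+1)\tau^2$, which fails for small $\tau$. An error is amplified by the *subsequent* levels, and gaps between retained singular values matter as well.

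### 5.3. Extension to arbitrary sketching algorithms

From now on, an algorithm accesses $X$ only through passes over its first unfolding. We first hide a small vector in the leading child.

**Lemma 5.** Assume (2), and let $0<\tau\le1/10$. Let $A,D_1,\dots,D_K$ be orthonormal tensors on modes $2,\dots,N$. Append $(p+1)d$ indices to mode 2 and one index to mode $N$. Let $Z$ be a coordinate tensor on modes $3,\dots,N$ that uses the new last index. There is a random tensor $X$, with $I_1=1+(p+1)d$, which can be sampled in polynomial time and has these properties.

1. Always $\|X-e_1\circ A\|_2\le\tau$ and $\sigma_1(X)\ge1$.
2. Its leading child is $u_1(A+\sum_kh_kD_k+z\circ Z)$. Here $z$ is supported on the new indices, $1-\tau^2\le u_1^2\le1$, and $u_1^2(\|h\|^2+\|z\|^2)\le\tau^2$.
3. Let $\mathcal H$ be a nonempty open subset of $\{h:\|h\|<(\tau/4)^{2p+3}/d\}$. There is an event of positive probability on which $h\in\mathcal H$. Conditioning on it changes the output law of any algorithm with $p$ passes of width $b$ by at most $1/10$ in total variation.

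*Proof.* **Step 1: A chain of blocks.** Use the notation of Lemma 2 and put $t=\tau/2$. The rows consist of row 1 and blocks $1,3,\dots,L$ of size $d$. As orthonormal column directions, take $A$, the $D_k$, and blocks $0,2,\dots,L-1$ of size $d$, made of the tensors $e_i\circ Z$ with new $i$. The nonzero blocks of $X$ are:

| Rows | Columns | Block |
|---|---|---|
| row 1 | $A$ | $1$ |
| row 1 | block $0$ | $te_1^T$ |
| block $j$, $j$ odd | block $j-1$ | $tQ_j$ |
| block $j-1$, $j\ge2$ even | block $j$ | $tQ_j^T$ |
| block $L$ | $D_1,\dots,D_K$ | $tE$ |

One round of Lemma 2 simulates one pass. The blocks containing $t$ form a path, which is a union of two matchings, so together they have spectral norm at most $2t=\tau$. This proves property 1.

Let $u,v,\lambda$ be the leading singular triplet, so $1\le\lambda\le1+\tau$. Then $X^Tu$ equals $u_1A$ plus an orthogonal vector of norm at most $\tau$. This proves property 2.

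**Step 2: The hidden vector.** Change the basis of block $j$ by $Q_j\cdots Q_1$. Each $Q_j$ becomes $I$, and $E$ becomes a matrix $W$ with $W^TW=I$ and $W^Te_1=F$. Up to orthogonal changes of basis, the pair $(e_1,W)$ is determined by $\|F\|$. Thus $\lambda$ is a continuous function of $\|F\|$.

Let $J$ be the adjacency matrix of the path on $\{0,\dots,L\}$, and put $G=(\lambda I-tJ)^{-1}$. Scale $(u,v)$ so that the $A$-coordinate of $v$ is one. Then the first coordinate of $u$ is $\lambda$, and the $D$-coordinates of $v$ form $h$. If $x$ is block $L$ of $u$, the equations $Xv=\lambda u$ and $X^Tu=\lambda v$ give

$$x=t(G_{L0}\lambda e_1+G_{LL}Wh),\qquad\lambda h=tW^Tx.$$

Consequently,

$$h=\frac{\lambda t^2G_{L0}}{\lambda-t^2G_{LL}}\,F.$$

The Neumann series gives $G_{L0}\ge t^L/\lambda^{L+1}$ and $0<G_{LL}\le2$. The coefficient of $F$ is therefore at least $(\tau/4)^{2p+3}$, and it is continuous in $\|F\|$. By the intermediate value theorem along rays, the open set $\mathcal U=\{F:\|F\|<1/d,\ h\in\mathcal H\}$ is nonempty. Lemma 2 proves property 3. ∎

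**Theorem 3.** Let $\kappa_2,\dots,\kappa_{N-2}\ge2$ have product $\Lambda_0$, and let $0<\tau\le1/10$. For $p,b\ge1$, put $d=\lceil p^2(b+1)/c_0\rceil$ and $I_1=1+(p+1)d$. Suppose that

$$\Lambda_0(\tau/4)^{2p+3}>d.$$

Then there are two distributions on tensors with root ratio at most $\tau$ and gap factors at most $\kappa_n$ at levels $2\le n\le N-2$. Under the first, $\operatorname{err}(X)^2\le2I_1\tau^2$ always. Under the second, $\operatorname{err}(X)^2\ge1/5$ always. For every algorithm with $p$ passes of width $b$, the two output laws differ by at most $1/5$ in total variation.

*Proof.* Apply Lemma 5 with $K=1$, $A=A_2$ and $D_1=B_2$. For the first distribution, let $\mathcal H$ be a small interval around zero on which $(1+h^2)\Psi(h)<\tau^2$. For the second, take $\mathcal H=(1/\Lambda_0,(\tau/4)^{2p+3}/d)$. The root discards squared norm at most $(I_1-1)\tau^2$. The error and gap bounds now follow from Lemma 4 and (4). Both output laws are within $1/10$ of the unconditioned law. ∎

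For example, take all $\kappa_n=2$ and $\tau^2=1/(200I_1)$. Distinguishing squared error at most $1/100$ from squared error at least $1/5$, with success probability $2/3$, then takes $\Omega(N/\log(bN))$ passes.

### 5.4. Computational complexity analysis

An algorithm might find an equally good tree without reproducing the deterministic one. With unlimited time this is always possible. Compute $\tilde X=QQ^TX$ with $q=0$ and $P=R_1+1$, and return a tree tensor $Y$ nearest to $\tilde X$. Then $\|X-Y\|\le\mathcal E+2\|X-\tilde X\|$, and $\mathbb E\|X-\tilde X\|^2\le2\mathcal E^2$ by Lemma 1. This takes two passes, whatever the gaps.

We now restrict the time. Algorithms use exact real arithmetic and may call a Gaussian sampler and an SVD routine. Polynomial time refers to the number of entries of the tensor.

Fix $N\ge4$ and positive integers $s_2,\dots,s_{N-2}$ with sum $s$. For $0<\tau<1$, call a reference tree *$\tau$-admissible* if its root ratio is at most $\tau$, $\kappa_1\le2$, and $\kappa_n\le\tau^{-s_n}$ for $2\le n\le N-2$. For such trees, Theorem 1(b) with $q=\lceil s/2\rceil$ and $P=R_1+1$ gives error $O(N^2)\mathcal E$ with probability $2/3$, in at most $s+3$ passes.

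**Theorem 4.** Fix $C\ge1$, $0<\gamma<1$ and an integer $1\le p\le s/2-2$. Consider a polynomial-time algorithm that is given $\tau$ and the multirank and makes $p$ passes of width at most $I_1^{1-\gamma}$. Suppose that, whenever $X$ has a $\tau$-admissible reference tree with error $\mathcal E$, it returns with probability at least $2/3$ the factors of a tree tensor $Y$ of that multirank with

$$\|X-Y\|\le(I_1\cdots I_N)^C\,\mathcal E.$$

Then MAX-CUT can be decided in randomized polynomial time in the same model. It is enough that the algorithm works for $R_1=1$ and inverse-polynomial $\tau$.

The proof places a cut in the exact singular vectors, where a few passes cannot see it. Hiding a solution in information that is costly to obtain is an idea from computational sample complexity [16].

*Proof.* It is NP-complete to decide whether a graph with $\nu$ vertices and $m$ edges has a cut of size at least $m_0$, where $1\le m_0\le m$ [17]. By adding isolated vertices, assume that $\nu$ is a large power of two. Put

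$$\tau=\nu^{-a},\qquad\delta_n=\nu^4\tau^{s_n},$$

where $a$ is a sufficiently large constant. The notation $O^*$ hides polynomial factors in $\nu$ that do not depend on $a$. All dimensions below are $O^*(1)$.

**Step 1: The last three modes.** Let $R=\nu+1$ and $T=m\nu+m_0$. For $x=(x_0,\dots,x_\nu)$, put $\bar x=x_0/\sqrt\nu$. Let $\Phi x\in\mathbb R^\ell$ list:

- $T$ copies of $\bar x$;
- $m$ copies each of $\bar x+x_k$ and $\bar x-x_k$, for every vertex $k$;
- $x_j+x_k$, for every edge $jk$.

Choose a square matrix $B$ with $B^TB=(1+\|\Phi\|^2)I-\Phi^T\Phi\succeq I$. For an $R\times R$ matrix $H$ with zero diagonal, define

$$S_H(x)=\operatorname{diag}(\Phi x)\oplus\big[(Bx)^T\ \ ((I+H)x)^T\big],\qquad M_H=\sum_{i=0}^{\nu}e_i\circ S_H(e_i).$$

The second block of $S_H(x)$ is a single row. Set $R_{N-2}=R$ and $R_{N-1}=\ell+1-T$.

The $K=R(R-1)$ off-diagonal entries of $H$ occupy positions where $M_0$ vanishes. Let $D_{N-2,k}$, for $k\le K$, be the coordinate tensors of these positions. In this proof, $A_{N-2}$ denotes $M_0/\|M_0\|$. These $K+1$ tensors are orthonormal.

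**Step 2: A cut gives an exact tree.** Suppose that $y\in\{\pm1\}^\nu$ cuts at least $m_0$ edges. Let $\chi_1=y,\chi_2,\dots,\chi_\nu$ be orthogonal sign vectors, obtained by changing the row signs of a Hadamard matrix. Define a symmetric matrix $H_y$ by the eigenpairs

$$\tfrac1{\sqrt2}(1,\pm y/\sqrt\nu)\ \text{ with eigenvalues }\pm\nu,\qquad (0,\chi_j/\sqrt\nu)\ \text{ with eigenvalue }j-1-\nu/2\quad(j\ge2).$$

Each of the two groups of eigenvalues sums to zero, so $H_y$ has zero diagonal. For $H=\delta_{N-2}H_y$,

$$M_HM_H^T=(1+\|\Phi\|^2)I+(I+H)^2.$$

Its eigenvalues are $O(\nu^3)$ and at least $\delta_{N-2}$ apart. Hence $\kappa(M_H)<\tau^{-s_{N-2}}$.

The children of $M_H$ are the matrices $S_H(x)$ for the eigenvectors $x$ above. For each of them, $\Phi x$ has at least $T$ zeros, so $S_H(x)$ has rank at most $R_{N-1}$. Thus $M_H$ has zero error.

**Step 3: Amplifying levels.** For $n=N-3,\dots,2$, set $R_n=K+1$ and

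$$A_n=\rho_n\Big(e_0\circ A_{n+1}+\sum_{k=1}^K(1-k\delta_n)\,e_k\circ D_{n+1,k}\Big),\qquad D_{n,k}=e_0\circ D_{n+1,k}.$$

Here $\rho_n\in[(K+1)^{-1/2},1]$ normalizes $A_n$. These tensors are again orthonormal, and they do not depend on any cut.

Suppose that the cut exists. We claim that for each $2\le n\le N-2$ there is a vector $h^{(n)}$, of norm $O^*(\delta_n\cdots\delta_{N-2})$, such that $A_n+\sum_kh_k^{(n)}D_{n,k}$ has a reference tree with error $O^*(\tau)$ and factors $\kappa_j<\tau^{-s_j}$ for $j\ge n$. Step 2 proves this for $n=N-2$.

For the inductive step, write $h=h^{(n+1)}$, $\delta=\delta_n$ and $t_k=1-k\delta$. For $\lambda\in[1,1+\delta]$ we have $0\le1-t_k^2/\lambda\le3K\delta$. Since $\|h\|=O^*(\tau)$, the intermediate value theorem gives a $\lambda$ in this interval with

$$\lambda=1+\sum_kh_k^2(1-t_k^2/\lambda).$$

Put $g_k=h_k(1-t_k^2/\lambda)$ and $h^{(n)}=\rho_ng$. Then $\|g\|\le3K\delta\|h\|$, as required. In the column basis $A_{n+1},D_{n+1,1},\dots,D_{n+1,K}$, the new node is $\rho_n$ times

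$$M=\operatorname{diag}(1,t_1,\dots,t_K)+e_0(0,g)^T.$$

We have $M^TM=(1,g)(1,g)^T+\operatorname{diag}(0,t_1^2,\dots,t_K^2)$. Multiplication shows that $(1,h)$ is an eigenvector with eigenvalue $\lambda$. It is the leading one, because the second eigenvalue is at most $t_1^2<1$. The leading child is thus a multiple, by a factor at most two, of the tensor from the previous step.

Since $\|g\|\le\delta/4$, Weyl's inequality gives $\kappa(M)\le4/\delta<\tau^{-s_n}$. By Wedin's theorem, each other child of $M$ is within $O^*(\tau)$ of a rank-one tensor $\pm D_{n+1,k}$. Below these children, keep one child per node. Contraction with a unit vector does not increase the distance to rank-one tensors. So each node on these branches discards norm $O^*(\tau)$ and has gap factor at most two. This proves the claim.

**Step 4: The reduction.** Choose $d=O^*(1)$ so that (2) holds with $b=\lfloor I_1^{1-\gamma}\rfloor$. Sample $X$ from Lemma 5, using $A_2$ and the $D_{2,k}$. Run the algorithm, stopping it if it exceeds its budget. Accept if it returns a tree tensor $Y$ of the given multirank with

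$$\|Y-e_1\circ A_2\|\le\sqrt\tau. \tag{6}$$

Suppose that the cut exists. Since $s\ge2p+4$,

$$\|h^{(2)}\|=O^*(\tau^s)<(\tau/4)^{2p+3}/d.$$

The retained singular values at levels up to $N-2$ are simple. By continuity, the conclusions of Step 3 hold on a small open neighborhood $\mathcal H$ of $h^{(2)}$.

Condition on the event that Lemma 5 provides for $\mathcal H$. The root has ratio at most $\tau$, gap factor at most two, and discarded norm at most $\tau\sqrt{I_1}$. At level 2, the term $z\circ Z$ is a separate block of norm $O(\tau)$, while the other $R_2$ singular values are at least $1/O^*(1)$. This block is discarded, with gap factor at most two.

So $X$ has a $\tau$-admissible tree with $\mathcal E=O^*(\tau)$. Since also $\|X-e_1\circ A_2\|\le\tau\sqrt{I_1}$, condition (6) holds with probability at least $2/3$. By Lemma 5, the unconditioned run accepts with probability at least $2/3-1/10>1/2$.

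**Step 5: Acceptance implies a cut.** Let $\pi$ set to zero the $R$ coordinates of mode $N$ that hold $(I+H)x$. It preserves tree tensors, does not increase distances, and annihilates every $D_{n,k}$. Hence

$$\pi(e_1\circ A_2)=\rho\,e_1\circ e_0\circ\cdots\circ e_0\circ\pi M_0,\qquad1/\rho=O^*(1).$$

Suppose that a level-$n$ tree tensor $\sum_iu_i\circ Y_i$ is within $\eta\le\|M\|/2$ of $e\circ M$, where $\|e\|=1$. Then $\sum_i\langle u_i,e\rangle^2\ge3/4$. For some $i$, the tree tensor $Y_i/\langle u_i,e\rangle$ is therefore within $2\sqrt{R_n}\,\eta$ of $M$.

Starting from (6) and applying this $N-3$ times, we obtain a level-$(N-2)$ tree tensor $\sum_iu_i\circ Y_i$ within $\eta=O^*(\sqrt\tau)$ of $\pi M_0$. The $R$ nonzero rows of $\pi M_0$ are orthogonal and have norm at least one. Thus $e_0$ is within $\eta$ of the span of the $u_i$, and some $u_i$ has $|\langle u_i,e_0\rangle|\ge1/(2\sqrt R)$. Let $x$ consist of its coordinates $0,\dots,\nu$. For large $a$, we have $\eta<|\bar x|/2$.

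The matrix $\pi S_0(x)$ is within $\eta$ of $Y_i$, which has rank at most $\ell+1-T$. Its $\ell+1$ singular values are the numbers $|(\Phi x)_j|$ together with $\|Bx\|\ge|\bar x|$. So at least $T$ entries of $\Phi x$ have modulus less than $|\bar x|/2$. Call these entries small.

No copy of $\bar x$ is small, and for each $k$ at most one of $\bar x\pm x_k$ is small. If neither were small for some $k$, there would be at most $m(\nu-1)+m<T$ small entries. Hence every $x_k$ is within $|\bar x|/2$ of $\bar x$ or $-\bar x$, and at least $m_0$ edge entries are small. The endpoints of these edges have opposite signs, so the signs of $x_1,\dots,x_\nu$ give the required cut. ∎

Since $s$ is arbitrary and $\operatorname{err}(X)\le\mathcal E$, we obtain the following consequence.

**Corollary 1.** Assume that MAX-CUT has no randomized polynomial-time algorithm in this model, and fix $N\ge4$ and $0<\gamma<1$. No polynomial-time algorithm with a constant number of passes of width $I_1^{1-\gamma}$ can, for all tensors and multiranks, return with probability $2/3$ a tree tensor whose error is within a polynomial factor of the deterministic KTD error.

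## 6. A worked example

The values below come from Lemma 4 and (5), not from a simulation.

**Example 1.** In Theorem 2, take $N=16$, $P=2$, $\tau=0.01$ and all $\kappa_n=10$. The tensor has $393{,}216$ entries, as many as a $512\times768$ image, and its norm is close to one. For the draw $g=(1,1,1,1)$ we have $\Lambda_0|h|=10^{9-4q}/3$.

| Method | Deterministic | $q=0$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|---|
| Squared error | 0.0003 | 0.50 | 0.50 | 0.43 | 0.0003 |

At $q=2$ the leading right singular vector is accurate to $10^{-12}$, yet the decomposition loses 43% of the energy.

## 7. Conclusion and future works

A product of inverse gaps is intrinsic to the randomized KTD. It determines the worst-case amplification up to $O(N^2)$, and with it the number of power iterations needed at the root. Under the hardness assumption of Theorem 4, the number of passes that a polynomial-time algorithm needs on admissible inputs lies between $s/2-2$ and $s+3$.

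Several questions remain open. We have not closed this factor of two, and Theorem 1(b) treats randomization at the root only. The lower bounds keep the multirank fixed and concern thin products with the first unfolding. It would be useful to know how much can be gained from moderately larger ranks or from direct access to the entries.

## References

[1] S. Ahmadi-Asl, N. Rezaeian, A. L. F. de Almeida, Y. Liu, Fast randomized Kronecker tensor decomposition: algorithms and error analysis, arXiv:2412.02597.

[2] K. Batselier, N. Wong, A constructive arbitrary-degree Kronecker product decomposition of tensors, Numer. Linear Algebra Appl. 24 (2017).

[3] K. Batselier, H. Liu, N. Wong, A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms, SIAM J. Matrix Anal. Appl. 36 (2015).

[4] J. Salmi, A. Richter, V. Koivunen, Sequential unfolding SVD for tensors with applications in array signal processing, IEEE Trans. Signal Process. 57 (2009).

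[5] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

[6] R. Minster, A. K. Saibaba, M. E. Kilmer, Randomized algorithms for low-rank tensor decompositions in the Tucker format, arXiv:1905.07311.

[7] A. Bucci, G. Verzella, Randomized algorithms for streaming low-rank approximation in tree tensor network format, arXiv:2412.06111.

[8] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC (2018).

[9] P. Kacham, D. P. Woodruff, Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281.

[10] H. Zhang et al., Matrix-vector complexity of low-rank approximation, arXiv:2609.35840.

[11] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[12] C. J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013).

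[13] L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. 11 (1960).

[14] P.-Å. Wedin, Perturbation bounds in connection with singular value decomposition, BIT 12 (1972).

[15] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).

[16] S. Decatur, O. Goldreich, D. Ron, Computational sample complexity, SIAM J. Comput. 29 (1999).

[17] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976).
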